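# Recoverability of Localization Errors in Rigid Sensor Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract—** When a few agents of a sensor network hold wrong position estimates, the distances or bearings measured between agents can be used to find and correct the errors. For infinitesimally rigid networks in two or three dimensions, with linearized measurements, Khan and Hwang gave a geometric condition for $l_2/l_q$ minimization to recover a given number of errors. We give a short, self-contained proof that their condition is necessary and sufficient for recovering every error vector with at most $s$ non-zero blocks. One argument covers both dimensions, both types of measurement and all $0\le q\le 1$. It consists of a formula for the block lengths of a null vector and a comparison at the $s^{th}$ longest block. This comparison also handles translations and screw motions, which the original derivation leaves untreated. For $0<q\le1$, we derive the accompanying error bound under bounded noise directly. An example shows that necessity must refer to the recovery of all such error vectors, as it can fail for an individual one.

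**Index Terms—** block sparsity, null space property, rigidity, sensor network localization

## I. INTRODUCTION

A vehicle whose positioning sensor is biased or spoofed may be unable to detect the problem by itself. In a network of vehicles, the problem shows up as a disagreement between the reported positions and the measured distances or bearings. These measurements cannot determine the errors completely, since they do not change when the whole network is translated. It is therefore natural to select the explanation that involves the fewest agents, or a relaxation of it, and to ask when this selection is correct.

The authors of [1] answered this question for the linearized model of an infinitesimally rigid network. Their main result [1, Thms. 2 and 3, Prop. 1] compares the agents' distances from an arbitrary point, or from an arbitrary line in the case of 3-dimensional distance measurements. They also gave a counting condition for $q=0$ [1, Thm. 1] and a robustness guarantee for $q=1$ [1, Thm. 4]. A distributed algorithm followed in [2], which refers to [1] for the recovery conditions. A related sufficient condition, in which inliers must dominate outliers, appears in the study of robust point-set alignment [3].

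The derivation in [1] imports the block null space property (NSP) characterization from compressive sensing and evaluates it separately for each measurement model, using a normal form for skew-symmetric matrices in three dimensions. Two kinds of null vector are left untreated. Translations are excluded by a division by the rate of rotation. Screw motions are lost in the last step of the proof of [1, Thm. 3], where the agents are projected onto a plane but the point $\mathbf c$ from which their distances are measured need not lie in that plane.

In this paper, we replace the separate derivations by one argument that imports no recovery theorem. In every model, the squared block lengths of a null vector have the form $ar_i^2+b$, where $r_i$ is the distance of agent $i$ from a point or a line. The constant $b$ can only decrease the share held by the $s$ longest blocks. Hence the case $b=0$ decides recoverability, and this case is the condition of [1]. Throughout, recoverability means that *every* error vector with at most $s$ non-zero blocks is recovered. The statements in [1] are worded for a single vector. In that wording their sufficiency part follows from our theorem, while their necessity part is false (Section VI).

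The ingredients are classical. The null spaces of rigidity matrices are described in [4], [5], and the block lengths for planar rotations and for scalings were computed in [1]. The passage between recovery and the NSP is the standard argument of [6], [7]. The comparison of shares is an instance of the monotone-ratio principle of majorization theory [8], a form of which was used in [9] to compare sparseness measures. The robustness proof adapts to block vectors the orthogonal splitting used in the scalar case [10] (see also [11, Thm. 2.2]). Our contribution is to apply the comparison of shares to rigid motions, which gives a single complete proof for all the models.

Sections II and III describe the model and the optimization problem. Section IV proves the main theorem, Section V treats measurement noise, and Section VI gives the example.

*Notation:* The $i^{th}$ block of $\mathbf v\in\mathbb R^{dn}$ is $\mathbf v[i]\in\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. For an index set $\mathcal S$ with complement $\mathcal S^\complement$, the vector $\mathbf v_{\mathcal S}$ is obtained by setting the blocks outside $\mathcal S$ to zero. A vector is *block $s$-sparse* if it has at most $s$ non-zero blocks. For a fixed $0\le q\le1$, with the convention $0^0=0$, we write

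$$N(\mathbf v)=\sum_{i=1}^n\|\mathbf v[i]\|^q .$$

Thus $N(\mathbf v)=\|\mathbf v\|_{2,q}^q$ for $q>0$, and $N(\mathbf v)=\|\mathbf v\|_{2,0}$ counts the non-zero blocks for $q=0$. Since $t\mapsto t^q$ is non-decreasing and subadditive, $N(\mathbf u\pm\mathbf v)\le N(\mathbf u)+N(\mathbf v)$.

## II. PROBLEM FORMULATION

### A. Sensor Network Model

We use the model of [1]. The agents $\mathcal V=\{1,\dots,n\}$, with $n\ge3$, occupy distinct positions $\mathbf p[i]\in\mathbb R^d$, where $d\in\{2,3\}$. A measurement is taken along each edge of a graph $\mathcal G=(\mathcal V,\mathcal E)$. The position estimates form a block vector $\hat{\mathbf p}$, and the unknown error vector is $\mathbf x=\mathbf p-\hat{\mathbf p}$.

### B. Distance and Bearing Measurements

After linearization, the measurement residual is

$$\mathbf z=\mathbf R\mathbf x+\mathbf e, \tag{1}$$

where $\mathbf e$ is noise and $\mathbf R$ is the distance rigidity matrix $\mathbf R_D$ or the bearing rigidity matrix $\mathbf R_B$. For an edge $(i,j)$, these act by

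$$(\mathbf R_D\mathbf v)_{ij}=(\mathbf p[i]-\mathbf p[j])^\top(\mathbf v[i]-\mathbf v[j]),\qquad (\mathbf R_B\mathbf v)_{ij}=\frac{\mathbf P_{ij}(\mathbf v[i]-\mathbf v[j])}{\|\mathbf p[i]-\mathbf p[j]\|}, \tag{2}$$

where $\mathbf P_{ij}$ is the orthogonal projection onto $(\mathbf p[i]-\mathbf p[j])^\perp$.

The matrix $\mathbf R$ has *maximal rank*, and the network is *infinitesimally rigid*, if $\operatorname{rank}(\mathbf R)=dn-m$. Here $m=\binom{d+1}{2}$ for distances and $m=d+1$ for bearings.

## III. BLOCK-SPARSE OPTIMIZATION PROBLEM

Given a noise bound $\|\mathbf e\|\le\epsilon$, the $l_2/l_q$ minimization problem is

$$\mathrm P_\epsilon:\qquad \underset{\hat{\mathbf x}}{\text{minimize}}\ \ N(\hat{\mathbf x})\quad\text{subject to}\quad\|\mathbf z-\mathbf R\hat{\mathbf x}\|\le\epsilon .$$

For $\epsilon=0$, its solutions are those of problem P1 ($q=0$) or P2 ($q>0$) of [1]. For $\epsilon>0$, they are those of P3.

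We say that *$s$ errors are recoverable* if every block $s$-sparse $\mathbf x$ is the unique solution of $\mathrm P_0$ with $\mathbf z=\mathbf R\mathbf x$.

## IV. CONDITIONS FOR RECOVERABILITY

### A. Null Vectors

A *pivot* $F$ is a line in $\mathbb R^3$ if $\mathbf R=\mathbf R_D$ and $d=3$, and a point of $\mathbb R^d$ in all other cases. Given a pivot, we write $r_i=\operatorname{dist}(\mathbf p[i],F)$.

**Lemma 1 (Block Lengths).** *Suppose $\mathbf R$ has maximal rank.*

*(a) For each non-zero $\mathbf v\in\ker(\mathbf R)$, there are a pivot and constants $a,b\ge0$, not both zero, such that*

$$\|\mathbf v[i]\|^2=a\,r_i^2+b\qquad\forall i\in\mathcal V. \tag{3}$$

*(b) For each pivot, there is a non-zero $\mathbf v\in\ker(\mathbf R)$ with $\|\mathbf v[i]\|=r_i$ for all $i$.*

*Proof:* No pivot contains all the agents. Indeed, the positions are distinct, and collinear agents in $\mathbb R^3$ would give $\operatorname{rank}(\mathbf R_D)\le n-1<3n-6$.

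By (2), $\ker(\mathbf R)$ contains the vectors

$$\mathbf v[i]=\mathbf t+\mathbf A\mathbf p[i], \tag{4}$$

where $\mathbf t\in\mathbb R^d$ and $\mathbf A$ is skew-symmetric (for distances) or a multiple of the identity (for bearings). If $\mathbf A=\mathbf 0$, then (3) holds for any pivot, with $a=0$ and $b=\|\mathbf t\|^2$.

Otherwise, $\mathbf A$ is $k\ne0$ times the identity, a planar quarter turn, or the cross product with a unit vector. In each case $\|\mathbf A\mathbf y\|=|k|\operatorname{dist}(\mathbf y,\ker\mathbf A)$. Write $\mathbf t=\mathbf h-\mathbf A\mathbf c$ with $\mathbf h$ orthogonal to the range of $\mathbf A$. Then $\mathbf v[i]=\mathbf A(\mathbf p[i]-\mathbf c)+\mathbf h$, and Pythagoras' theorem gives (3) with $F=\mathbf c+\ker\mathbf A$, $a=k^2$ and $b=\|\mathbf h\|^2$. Every pivot arises with $k=1$ and $\mathbf h=\mathbf 0$, which proves (b).

By (3), a non-zero pair $(\mathbf t,\mathbf A)$ gives a non-zero $\mathbf v$. The vectors (4) therefore form a space of dimension $m$, which must be all of $\ker(\mathbf R)$. This proves (a). ∎

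### B. $l_2/l_q$ Recoverability

**Theorem 1.** *Suppose $\mathbf R$ has maximal rank, $0\le q\le1$ and $1\le s\le n$. The following are equivalent:*

1. *$s$ errors are recoverable.*
2. *For every pivot and every $\mathcal S\subseteq\mathcal V$ with $|\mathcal S|\le s$,*
$$\sum_{i\in\mathcal S}r_i^q<\sum_{i\in\mathcal S^\complement}r_i^q . \tag{5}$$
3. *(Block NSP) For every non-zero $\mathbf v\in\ker(\mathbf R)$ and every $\mathcal S\subseteq\mathcal V$ with $|\mathcal S|\le s$,*
$$N(\mathbf v_{\mathcal S})<N(\mathbf v_{\mathcal S^\complement}). \tag{6}$$

*Proof:* (1 ⇒ 2) Take $\mathbf v$ from Lemma 1(b). The vectors $\mathbf v_{\mathcal S}$ and $-\mathbf v_{\mathcal S^\complement}$ are distinct and have the same image under $\mathbf R$. The first is block $s$-sparse, so $N(\mathbf v_{\mathcal S})<N(\mathbf v_{\mathcal S^\complement})$, which is (5).

(2 ⇒ 3) Apply Lemma 1(a), and number the agents so that $r_1\ge\dots\ge r_n$. By (3), the block lengths of $\mathbf v$ are in the same order, so it suffices to consider $\mathcal S=\{1,\dots,s\}$. The right side of (5) is positive, so $r_s>0$. Set $\mu=\|\mathbf v[s]\|/r_s>0$. By (3),

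$$\|\mathbf v[i]\|^2-\mu^2r_i^2=b\left(1-r_i^2/r_s^2\right),$$

which is non-positive for $i\le s$ and non-negative for $i>s$. Hence

$$N(\mathbf v_{\mathcal S})\le\mu^q\sum_{i\le s}r_i^q<\mu^q\sum_{i>s}r_i^q\le N(\mathbf v_{\mathcal S^\complement}). \tag{7}$$

(3 ⇒ 1) Let $\mathbf x$ be supported on $\mathcal S$, with $|\mathcal S|\le s$. Any other feasible point is $\mathbf x+\mathbf v$ for a non-zero $\mathbf v\in\ker(\mathbf R)$, and

$$N(\mathbf x+\mathbf v)\ge N(\mathbf x)-N(\mathbf v_{\mathcal S})+N(\mathbf v_{\mathcal S^\complement})>N(\mathbf x).\qquad ∎$$

When the pivot is a point $\mathbf c$, we have $r_i=\|\mathbf p[i]-\mathbf c\|$, and (5) is the condition of [1, Thm. 2] for distances and of [1, Prop. 1] for bearings. When the pivot is a line, project orthogonally onto a plane perpendicular to it. The line becomes a point $\mathbf c$, and $r_i$ is the distance from $\mathbf c$ to the projection of $\mathbf p[i]$. Every plane and every point in it arise in this way, so (5) is the condition of [1, Thm. 3].

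*Remark 1:* Translations ($a=0$) and screw motions ($a,b>0$) need no separate treatment in (7). The restriction $n\ge3$ also loses nothing. For $n\le2$ all three statements are false, as one sees by taking $\mathbf v$ to be a translation and $\mathcal S$ to consist of one agent farthest from the pivot.

### C. $l_2/l_0$ Recoverability

The case $q=0$ gives [1, Thm. 1], together with a converse.

**Corollary 1.** *Suppose $\mathbf R$ has maximal rank, $q=0$ and $1\le s\le n$. Let $\tilde s$ be the largest number of collinear agents if $\mathbf R=\mathbf R_D$ and $d=3$, and let $\tilde s=1$ otherwise. Then $s$ errors are recoverable if and only if $2s<n-\tilde s$.*

*Proof:* Each side of (5) counts agents that lie off the pivot. If there are $\ell$ such agents in total, then (5) holds for all $|\mathcal S|\le s$ exactly when $2s<\ell$. The smallest value of $\ell$ is $n-\tilde s$. ∎

## V. ROBUSTNESS GUARANTEES

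We now allow noise, and we no longer require $\mathbf x$ to be block sparse. In [1], the error bound is obtained by establishing a robust form of the NSP through a case analysis and then citing a recovery theorem for that property. Both steps can be avoided by splitting the reconstruction error itself, as in the scalar case [10].

Let $\sigma_{q,s}(\mathbf x)=\min_{|\mathcal S|\le s}\|\mathbf x_{\mathcal S^\complement}\|_{2,q}$ be the error of the best block $s$-sparse approximation of $\mathbf x$. Let $\tilde\lambda$ be the smallest non-zero eigenvalue of $\mathbf R^\top\mathbf R$.

**Theorem 2.** *Let $0<q\le1$, and suppose $\mathbf R$, of any rank, satisfies the block NSP (6) for some $s\ge1$. Set $\gamma=n^{1/q-1/2}\,\tilde\lambda^{-1/2}$. Then there is a constant $0<\tau<1$ such that, for all $\mathbf x$ and all $\|\mathbf e\|\le\epsilon$ in (1), every solution $\mathbf x^*$ of $\mathrm P_\epsilon$ satisfies*

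$$\|\mathbf x-\mathbf x^*\|_{2,q}\le 2^{2/q-1}\left(\frac{1+\tau^q}{1-\tau^q}\right)^{1/q}\sigma_{q,s}(\mathbf x)+\frac{2^{2/q}\,\gamma}{(1-\tau^q)^{1/q}}\,\epsilon . \tag{8}$$

*Proof:* The unit sphere of $\ker(\mathbf R)$ is compact, so (6) gives $0<\tau<1$ with $N(\mathbf v_{\mathcal S})\le\tau^qN(\mathbf v_{\mathcal S^\complement})$ for all $\mathbf v\in\ker(\mathbf R)$ and $|\mathcal S|\le s$. Equivalently,

$$N(\mathbf v_{\mathcal S^\complement})-N(\mathbf v_{\mathcal S})\ge\alpha N(\mathbf v),\qquad\alpha=\frac{1-\tau^q}{1+\tau^q}.$$

Write $\mathbf x^*-\mathbf x=\mathbf v+\mathbf w$ with $\mathbf v\in\ker(\mathbf R)$ and $\mathbf w\perp\ker(\mathbf R)$. Both $\mathbf x$ and $\mathbf x^*$ are feasible, so Hölder's inequality gives

$$\|\mathbf w\|_{2,q}\le n^{1/q-1/2}\|\mathbf w\|\le\gamma\|\mathbf R\mathbf w\|\le2\gamma\epsilon .$$

Let $\mathcal S$ attain $\sigma=\sigma_{q,s}(\mathbf x)$. Since $N(\mathbf x^*)\le N(\mathbf x)$,

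$$\begin{aligned}N(\mathbf x)+N(\mathbf w)\ge N(\mathbf x+\mathbf v)&\ge N(\mathbf x_{\mathcal S})-N(\mathbf v_{\mathcal S})+N(\mathbf v_{\mathcal S^\complement})-N(\mathbf x_{\mathcal S^\complement})\\&\ge N(\mathbf x)-2\sigma^q+\alpha N(\mathbf v).\end{aligned}$$

Thus $\alpha N(\mathbf v)\le2\sigma^q+N(\mathbf w)$, and

$$N(\mathbf x^*-\mathbf x)\le N(\mathbf v)+N(\mathbf w)\le\frac{2(1+\tau^q)}{1-\tau^q}\,\sigma^q+\frac{2}{1-\tau^q}\,(2\gamma\epsilon)^q .$$

The convexity inequality $(\xi+\eta)^{1/q}\le2^{1/q-1}(\xi^{1/q}+\eta^{1/q})$ now yields (8). ∎

For $q=1$, this is [1, Thm. 4]. The value $\gamma=(n/\tilde\lambda)^{1/2}$ is smaller than the one in the appendix of [1], which carries an additional factor between $1$ and $3$.

## VI. EXAMPLE

We show that a particular error vector can be recovered even when (5) fails. The necessity statements of [1] therefore have to be read as in Theorem 1.

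Let $q=s=1$, and let $\mathcal G$ be the triangle with

$$\mathbf p[1]=(0,1),\qquad\mathbf p[2]=(-1,0),\qquad\mathbf p[3]=(1,0).$$

Consider distances or bearings in $\mathbb R^2$, or distances in $\mathbb R^3$ with a zero third coordinate appended. In each case an edge contributes rank one. These contributions are independent, because the two edges at a vertex are not parallel. Hence $\mathbf R$ has rank $3$, which is maximal.

Take as pivot the point $\mathbf p[1]$, or the line through it perpendicular to the triangle. For $\mathcal S=\{2\}$, both sides of (5) equal $\sqrt2$, so the condition fails.

Now let $\mathbf x[1]=\mathbf u$ and $\mathbf x[2]=\mathbf x[3]=\mathbf 0$, where $\mathbf u=\mathbf p[1]$ for distances and $\mathbf u=\mathbf p[3]$ for bearings. Then $N(\mathbf x)=1$. Any non-zero null vector $\mathbf v$ has the form (4), with $\mathbf u^\top\mathbf A\mathbf p[1]=0$ and $\mathbf v[2]+\mathbf v[3]=2\mathbf t$. If $\mathbf t\ne\mathbf 0$, then

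$$N(\mathbf x+\mathbf v)\ge1+\mathbf u^\top\mathbf t+2\|\mathbf t\|>1 .$$

If $\mathbf t=\mathbf 0$, then $\mathbf v[1]\perp\mathbf u$, and

$$N(\mathbf x+\mathbf v)=\sqrt{1+\|\mathbf v[1]\|^2}+\|\mathbf v[2]\|+\|\mathbf v[3]\|>1 .$$

So $\mathbf x$ is the unique solution of $\mathrm P_0$ with $\mathbf z=\mathbf R\mathbf x$.

## VII. CONCLUSIONS

For the linearized model of an infinitesimally rigid network in two or three dimensions, the conditions of [1] for recovering all block $s$-sparse errors follow from the identity (3) and the comparison (7). The type of measurement and the dimension matter only in deciding whether the pivots are points or lines. The counting condition is the case $q=0$ of the same theorem, and the error bound for $0<q\le1$ follows from one orthogonal splitting. The proof of Theorem 1 uses the measurement model only through Lemma 1, so it applies to any other model for which the conclusions of that lemma hold.
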